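# The Price of Continuous Feedback in Distributionally Robust Safety Control of Linear Systems with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming for Wasserstein distributionally robust safety returns measurable feedback, whereas sum-of-squares synthesis returns polynomial feedback. We determine how much this restriction can cost for linear systems with convex constraints, a fixed initial state, and an adversary who chooses the disturbance distribution anew at each step. With $m$ inputs and horizon $T$, the worst-case ratio between the failure probabilities of the best continuous and the best measurable deterministic policy is exactly $(m+1)^{T-1}$, when the continuous policy is granted an arbitrarily small enlargement of the safe set. Polynomial feedback always achieves this factor. Conversely, we construct polytopic problems with $O(mT)$ states in which the optimal failure probability is arbitrarily close to $(m+1)^{-(T-1)}$, while every continuous policy can be made to fail with probability one. Switching among $K$ continuous laws does not remove the loss: a factor arbitrarily close to $(m+1)^{\lfloor (T-1)/2\rfloor}$ remains with only $O(Km)$ states. For $n$ states, $n+1$ laws always remove it, under the same enlargement.

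## 1 Introduction

### 1.1 Motivations and Backgrounds

Chen, Li, Li and Yin [1] study finite-horizon safety when an adversary selects each disturbance distribution from a Wasserstein ball. They give two synthesis methods. The first is a dynamic program, which yields an optimal Borel policy. The second is a sum-of-squares (SOS) program, which yields a control barrier certificate and a polynomial feedback law. One may hope to close the gap between the two by raising the degree, using time-varying certificates, or replacing polynomials by neural networks. All these refinements keep the feedback continuous.

For linear systems with convex constraints, continuity is harmless at both ends of the range of radii.

- *Robust control.* If every distribution is allowed, convex combinations of safe inputs are safe, so safe inputs can be interpolated.
- *Stochastic control.* If only the finitely supported nominal distribution is allowed, an optimal policy visits finitely many states, and a continuous law can agree with it there.

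We show that between these two ends continuity can be exponentially expensive.

### 1.2 Our Results and Contributions

We call the worst-case failure probability the *risk*. Our results concern linear systems with $n$ states, $m$ inputs, convex state and input constraints, and a fixed initial state. Continuous and piecewise continuous policies are granted an arbitrarily small enlargement of the safe set. The upper bound uses this enlargement, and the lower bounds hold in spite of it.

- Switching among $K$ polynomial laws at each time always achieves $\min\{m+1,\lfloor n/K\rfloor+1\}^{T-1}$ times the optimal risk (Theorem 1).
- For $K=1$ the factor $(m+1)^{T-1}$ is exact. For each radius $\theta>0$, there is a polytopic problem with $O(mT)$ states whose optimal risk is at most $(\frac1{m+1}+2\theta)^{T-1}$, while every continuous policy has risk $1$ (Theorem 2).
- For every $K$, the same holds against $K$ continuous laws with exponent $\lfloor (T-1)/2\rfloor$, using at most $40Km$ states regardless of the horizon (Theorem 3).

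On these problems, no sound method that outputs continuous feedback can certify a positive safety probability. This includes the SOS method of [1] at every degree. The examples have exponentially small margins, and Remark 2 shows that this is unavoidable.

### 1.3 Related Works

*Obstructions to Continuous Feedback:* Topological obstructions are classical for nonlinear dynamics and for state spaces with obstacles [2, 3]. Lamport [4] describes the underlying indecision phenomenon, and Farber [5] counts the continuous rules needed for motion planning. Under convex constraints, linear systems admit continuous safe feedback, by vertex interpolation [6] or by explicit min-max control [7]. In our examples all sets are convex and the initial state is a single point.

*Convexification of Chance Constraints:* The closest quantitative result we know is due to Grammatico et al. [8]. They show that taking the convex hull of the feasible set of a chance constraint in $\mathbb R^m$, with a convex constraint function, multiplies the violation probability by at most $m+1$. Theorem 1 iterates this Carathéodory argument and combines it with a standard colouring from dimension theory [9]. Our main contribution is the converse: every continuous policy can be forced to pay the full factor at every step after the first.

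*Distributionally Robust Control Synthesis:* Linear or affine policies are optimal in several distributionally robust problems [10, 11], though not in all [12]. Wang and Blanchet [13] show, under regularity assumptions, that a positive Wasserstein radius makes value functions locally Lipschitz. Time-varying polynomial certificates reduce conservatism in stochastic synthesis [14]. We are not aware of an earlier determination of the gap between all continuous and all measurable policies in the setting of [1].

### 1.4 Organizations

Sections 2 and 3 give the model and the problem. Section 4 proves the upper bound, and Section 5 proves the lower bounds. Section 6 works out a single-input example, and Section 7 concludes. Two technical proofs are in the appendices.

## 2 Preliminary

**Notations:** Norms are Euclidean unless marked otherwise, and $a_+=\max\{a,0\}$. A standard simplex is the set of probability vectors on a finite index set; its vertices are the unit vectors $e_i$. For a set $S$, let $S^\eta=\{x:\operatorname{dist}(x,S)\le\eta\}$.

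### 2.1 Linear Systems with Convex Constraints

A *convex problem* consists of a system
$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad t=0,\dots,T-1,\tag{1}$$
a closed convex safe set $S\subseteq\mathbb R^n$, an initial state $x_0\in S$, a compact convex input set $U\subseteq\mathbb R^m$, and a compact disturbance set $W\subseteq\mathbb R^l$. It also specifies the ambiguity set
$$\mathbb D=\{\mu\in\mathcal P(W):\mathcal W_p(\mu,\nu)\le\theta\},$$
where $\nu$ has finite support and $\mathcal W_p$ is the Wasserstein distance of order $p\ge1$. The problem is *polytopic* if $S$, $U$ and $W$ are convex polytopes.

As in [1], a policy $\pi$ is a sequence of Borel maps $\pi_t:\mathbb R^n\to U$. An adversary strategy $\gamma$ is a sequence of Borel maps $\gamma_t:\mathbb R^n\times U\to\mathbb D$, and $w_t$ is drawn from $\gamma_t(x_t,u_t)$. The risk of $\pi$ and the optimal risk are
$$\rho^\pi(S)=\sup_\gamma\Pr{}^{\pi,\gamma}(x_t\notin S\text{ for some }t\le T),\qquad \rho^\star=\inf_\pi\rho^\pi(S).$$

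### 2.2 Dynamic Programming

Set $V_T=\mathbf 1_{\mathbb R^n\setminus S}$ and
$$Q_t(z)=\sup_{\mu\in\mathbb D}\int V_{t+1}(z+Ew)\,d\mu(w),\qquad
V_t(x)=\begin{cases}\min_{u\in U}Q_t(Ax+Bu),&x\in S,\\ 1,&x\notin S.\end{cases}\tag{2}$$
We use the safety case of [1, Propositions 1–2 and Corollary 1]: each $V_t$ is lower semicontinuous with values in $[0,1]$, the minimum is attained, $V_0(x_0)=\rho^\star$, and an optimal policy exists.

### 2.3 A Topological Fact

The Knaster–Kuratowski–Mazurkiewicz theorem [15] concerns closed subsets $C_j$ of a standard simplex, one for each index $j$. If every point $s$ lies in some $C_j$ with $s_j>0$, then the sets have a common point.

**Lemma 1.** *Let $\Sigma\subseteq\mathbb R^N$ be the standard simplex and let $\varphi:\Sigma\to\mathbb R^N_{\ge0}$ be continuous. Suppose that $\varphi_j(s)=0$ whenever $s_j=0$, and that every $\varphi(s)$ has a zero coordinate. Then $\varphi(s)=0$ for some $s$.*

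**Proof.** Otherwise the sets $C_j=\{s:\varphi_j(s)=\max_i\varphi_i(s)\}$ satisfy the hypothesis of the theorem. At a common point, all coordinates of $\varphi$ are equal and positive, a contradiction. $\square$

## 3 Problem Formulation

**Definition 1.** A policy belongs to $\Pi_K$ if, for each $t$, there are continuous maps $\pi_t^1,\dots,\pi_t^K:\mathbb R^n\to U$ such that $\pi_t(x)\in\{\pi_t^1(x),\dots,\pi_t^K(x)\}$ for all $x$. We put
$$\rho_K=\lim_{\eta\downarrow0}\ \inf_{\pi\in\Pi_K}\rho^\pi(S^\eta).$$

Thus $\Pi_1$ is the class of continuous time-varying policies. For $K\ge2$ the switching rule is any Borel function of the current state. Since $\rho_K\le\inf_{\pi\in\Pi_K}\rho^\pi(S)$, a lower bound on $\rho_K$ also holds without enlarging $S$.

**Problem 1.** Determine the *price of continuity* $P(n,m,K,T)$, defined as the supremum of $\rho_K/\rho^\star$ over convex problems with at most $n$ states, at most $m$ inputs, horizon $T$, and $\rho^\star>0$.

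## 4 General Upper Bound by Dynamic Programming

The functions in (2) need not be convex, but they satisfy a union bound.

**Lemma 2.** *Each function $F\in\{V_t,Q_t\}$ satisfies $F(\sum_i\lambda_ix_i)\le\sum_iF(x_i)$ for every finite convex combination.*

**Proof.** For $V_T$ this follows from the convexity of $S$. The property passes from $V_{t+1}$ to $Q_t$ because a supremum of sums is at most the sum of the suprema.

For $V_t$, the inequality is trivial if some $x_i\notin S$. Otherwise $\sum_i\lambda_ix_i\in S$. Choose a minimizing input $u_i$ at each $x_i$, and use the input $\sum_i\lambda_iu_i$. $\square$

**Theorem 1.** *Consider a convex problem, and let $\kappa=\min\{m+1,\lfloor n/K\rfloor+1\}$. For every $\eta>0$ there is $\pi\in\Pi_K$ with*
$$\rho^\pi(S^\eta)\le\kappa^{T-1}\rho^\star .$$
*The laws $\pi_t^k$ can be taken polynomial on a cube containing all reachable states.*

**Proof.** Let $\Omega$ be such a cube. For $h>0$ define
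$$d_1=0,\qquad d_{t+1}=\|A\|(d_t+2h)+\|B\|h,$$
and fix $h$ so small that $d_t\le\eta$ for all $t\le T$. The functions $\tilde V_t(x)=\min_{\|x'-x\|\le d_t}V_t(x')$ are lower semicontinuous and equal $1$ outside $S^\eta$.

*The policy.* Take the barycentric subdivision of a triangulation of $\Omega$ with simplices of diameter at most $h$. Colour each vertex by the dimension of the face whose barycentre it is. The vertices of each simplex then have distinct colours in $\{0,\dots,n\}$.

Split the colours into $K$ groups, each of size at most $\lfloor n/K\rfloor+1$. Let $\lambda_v(x)$ be the barycentric coordinates of $x$, and let $M_k(x)$ be their sum over the vertices in group $k$.

Fix $1\le t\le T-1$. For each vertex $v$, let $x_v$ minimize $V_t$ on the closed ball of radius $d_t+h$ about $v$. Choose $u_v\in U$ with $Q_t(Ax_v+Bu_v)\le V_t(x_v)$. Whenever $\lambda_v(x)>0$, we have
$$\|x_v-x\|\le d_t+2h,\qquad Q_t(Ax_v+Bu_v)\le\tilde V_t(x).\tag{3}$$
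Fix any $\hat u\in U$ and define continuous maps from $\Omega$ to $U$ by
$$\tilde\pi_t^k(x)=\frac{\sum_{v\text{ in group }k}\lambda_v(x)u_v+(1/K-M_k(x))_+\,\hat u}{\max\{M_k(x),1/K\}}.$$
Let $\pi_t^k$ be a Bernstein polynomial of $\tilde\pi_t^k$ with uniform error at most $h$ on $\Omega$. Its values on $\Omega$ lie in $U$ by convexity. Extend it to $\mathbb R^n$ through the projection onto $\Omega$.

At $x\in\Omega$, the policy uses the first $k$ with $M_k(x)\ge1/K$; elsewhere it uses $k=1$. At time $0$ it uses a constant input that is optimal at $x_0$.

*One step.* For $x\in\Omega$ and the selected $k$, the point $\tilde\pi_t^k(x)$ is a convex combination of at most $\lfloor n/K\rfloor+1$ inputs $u_v$ with $\lambda_v(x)>0$. By Carathéodory's theorem, it equals a convex combination $\sum_v\lambda'_vu_v$ of at most $\kappa$ of them.

Put $z=\sum_v\lambda'_v(Ax_v+Bu_v)$. Lemma 2 and (3) give
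$$Q_t(z)\le\kappa\tilde V_t(x),\qquad \|Ax+B\pi_t(x)-z\|\le d_{t+1}.$$
Hence, for every $\mu\in\mathbb D$,
$$\int\tilde V_{t+1}(Ax+B\pi_t(x)+Ew)\,d\mu\le\int V_{t+1}(z+Ew)\,d\mu\le\kappa\tilde V_t(x).$$

*Conclusion.* Under any adversary, $\kappa^{T-t}\tilde V_t(x_t)$ for $1\le t\le T$ is a nonnegative supermartingale. Its initial mean is at most $\kappa^{T-1}\rho^\star$, and it is at least $1$ when $x_t\notin S^\eta$. The maximal inequality completes the proof. $\square$

**Remark 1.** If $\theta\ge\operatorname{diam}W$, then each $V_t$ takes values in $\{0,1\}$, so Theorem 1 gives $\rho_1\le\rho^\star$. If $\theta=0$, interpolating an optimal policy on its finitely many visited states gives the same inequality. A gap can therefore occur only at intermediate radii.

**Remark 2.** A large price requires a small margin. This follows from the usual convex surrogate for chance constraints [16]. Let $D$ bound the distance from reachable states to $S$. Define finite convex functions by $J_T=\operatorname{dist}(\cdot,S)$ and
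$$J_t(x)=\operatorname{dist}(x,S)+\min_{u\in U}\sup_{\mu\in\mathbb D}\int J_{t+1}(Ax+Bu+Ew)\,d\mu.$$
Induction gives $J_t\le(T-t+1)DV_t$ on states reachable at time $t$, and hence $J_0(x_0)\le TD\rho^\star$. By Jensen's inequality, the Bernstein polynomials of any selection of minimizers attain the minimum up to an error that tends to zero uniformly on $\Omega$. Markov's inequality then yields
$$\inf_{\pi\in\Pi_1}\rho^\pi(S^\eta)\le (TD/\eta)\,\rho^\star.$$

## 5 Lower Bounds via Betting Rounds

In our examples the controller must win at least one of a sequence of bets. A well-placed bet loses on only one of $m+1$ outcomes. The bets that can be placed depend on a signal chosen by the adversary, and for some signal a continuous law is caught between them. The classical doubling strategy turns "win at least once" into a convex constraint on the total gain.

### 5.1 Betting Rounds

Let $U=[-1,1]^m$. We use three further sets:

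- the standard simplex $\Xi$ on $\{0,\dots,m\}$, whose points $\xi$ are *outcomes*;
- a standard simplex $\Sigma$, whose points $s$ are *signals*;
- a polytope $Z$ in the unit disc of $\mathbb R^2$, whose points $z$ are *tests*.

**Definition 2.** A *$(K,\delta)$-round with loss $c>0$* is a concave piecewise affine function $g:\Sigma\times U\times Z\times\Xi\to\mathbb R$ with the following properties.

- **(R1)** There is an input $u^\circ$, called the *pass*, with $g(s,u^\circ,z,\xi)\ge0$ for all $s,z,\xi$.
- **(R2)** There are Borel maps $\operatorname{bet}:\Sigma\to U$ and $\iota:\Sigma\times Z\to\{0,\dots,m\}$ such that $g(s,\operatorname{bet}(s),z,\xi)$ is always at least $-c$, and is at least $1$ when $\xi_{\iota(s,z)}\le1/2$.
- **(R3)** For any continuous $u^1,\dots,u^K:\Sigma\to U$, there is $s\in\Sigma$ with the following property. For each $k$, some $z\in Z$ satisfies $g(s,u^k(s),z,e_i)\le\delta$ for all $i$.

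Against a single law, no test is needed.

**Proposition 1.** *There is a $(1,0)$-round with loss $m$, with $\Sigma=\Xi$ and $Z=\{0\}$.*

**Proof.** Put $\bar u_j=mu_j$ for $1\le j\le m$, and $\bar u_0=-\sum_{j\ge1}\bar u_j$. Define
$$g=\min_{0\le i\le m}\big\{2(m+1)(1-\xi_i)-\bar u_i\big\}-\sum_{j=0}^m\big(\bar u_j-m(m+1)s_j\big)_+ .\tag{4}$$
Property (R1) holds with $u^\circ=0$.

For (R2), let $j=\iota(s,0)$ be the first index with $s_j\ge1/(m+1)$. Choose the input with $\bar u_j=m$ and $\bar u_i=-1$ for $i\ne j$. The sum in (4) vanishes, and the terms $i\neq j$ of the minimum are at least $1$. The term $i=j$ is always at least $-m$, and is at least $1$ when $\xi_j\le1/2$.

For (R3), let $u(s)$ be continuous and put $\varphi_j(s)=s_j(\bar u_j(s))_+$. The coordinates of $\bar u$ sum to zero, so $\varphi(s)$ has a zero coordinate. By Lemma 1, there is $s$ at which $\bar u_j>0$ implies $s_j=0$. At this signal, the sum in (4) equals $\sum_j(\bar u_j)_+=\sum_j(-\bar u_j)_+$. At $\xi=e_i$ the minimum is at most $-\bar u_i$, so $g\le0$. $\square$

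Against several laws, the adversary chooses a test after seeing the input.

**Proposition 2.** *For all $K\ge1$ and $\delta\in(0,1]$, there is a $(K,\delta)$-round in which $\Sigma$ has $Km+1$ vertices. The sets $\Sigma$ and $Z$ do not depend on $\delta$.*

**Proof.** See Appendix A.

### 5.2 From Rounds to Linear Systems

Fix $\theta>0$ and $p\ge1$. Let $W$ be the polytope of all points
$$w(\xi,s,z)=(\xi,\ \theta s/3,\ \theta z/3),\qquad(\xi,s,z)\in\Xi\times\Sigma\times Z.$$
Fix $s^\circ\in\Sigma$ and $z^\circ\in Z$, and let $\nu$ be uniform on the $m+1$ points $w(e_i,s^\circ,z^\circ)$. Write
$$q=\frac1{m+1}+2\theta.$$

**Lemma 3.**

*(a) Every $\mu\in\mathbb D$ satisfies $\mu(\xi_i>1/2)\le q$ for all $i$.*

*(b) For any $s^i\in\Sigma$ and $z^i\in Z$, the uniform distribution on the points $w(e_i,s^i,z^i)$, $0\le i\le m$, belongs to $\mathbb D$.*

**Proof.** The function $\min\{1,2\xi_i\}$ is $2$-Lipschitz on $W$ and has mean $1/(m+1)$ under $\nu$. Since $\mathcal W_1\le\mathcal W_p$, this gives (a). In (b), each atom moves by at most $\sqrt6\,\theta/3<\theta$. $\square$

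We play $R$ rounds, with stakes $b_r$ defined recursively. Let $b_1=1$. As round $r$, take a $(K,\frac1{2Rb_r})$-round with some loss $c_r$, and set $b_{r+1}=(1+c_r)b_r$. Let $g_r$ be the realized value of round $r$, and call the round *won* if $g_r\ge1$.

The *doubling rule* plays $\operatorname{bet}(s)$ until a round is won, and passes afterwards. Define
$$y_r=\begin{cases}1,&\text{if one of the first $r$ rounds is won},\\ 1-b_{r+1},&\text{otherwise.}\end{cases}$$
Under this rule, (R1) and (R2) give
$$y_0=0,\qquad y_r\le y_{r-1}+b_rg_r .\tag{5}$$
In both constructions below, the outcome of a round is drawn after its signal, its test and all earlier outcomes are fixed. Lemma 3(a) and (R2) therefore give, against every adversary,
$$\Pr(y_R\ne1)\le q^R.\tag{6}$$
On the other hand, if the adversary achieves the bound in (R3) in every round, then
$$\sum_{r=1}^Rb_rg_r\le\tfrac12.\tag{7}$$

The next lemma expresses constraints on recent inputs and disturbances in the form (1). Let
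$$\omega_t=(u_{t-1},w_{t-1},\dots,u_{t-H},w_{t-H}),$$
where pairs with negative time index equal a fixed element of $U\times W$.

**Lemma 4.** *Let $F_1,\dots,F_T$ be concave piecewise affine functions on $(U\times W)^H$. There are a linear system with $3+H(m+l)$ states, an initial state, and a polytope $S$ containing it, such that the following hold.*

1. *The state $x_t$ contains $\omega_t$.*
2. *For $t\geq1$, we have $x_t\in S$ if and only if $F_t(\omega_t)\ge0$.*
3. *For each $a>0$ there is $\eta>0$ such that $F_t(\omega_t)\le-a$ implies $x_t\notin S^\eta$.*

**Proof.** See Appendix B.

### 5.3 The Exact Price of Continuous Feedback

**Theorem 2.** *For all $m\ge1$, $T\ge2$, $p\ge1$ and $\theta>0$, there is a polytopic problem with $m$ inputs, $O(mT)$ states and $m+1$ nominal atoms such that*
$$\rho^\star\le\Big(\frac1{m+1}+2\theta\Big)^{T-1},\qquad\rho_1=1 .$$

**Proof.** Use $R=T-1$ copies of the round in Proposition 1. Round $r$ takes its signal from $w_{r-1}$, its input from $u_r$, and its outcome from $w_r$. Apply Lemma 4 with $H=T$ and
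$$F_t=0\quad(t<T),\qquad F_T=\sum_{r=1}^Rb_rg_r-1.$$
The state contains the whole history, so the doubling rule is a Borel policy. By (5), it is safe whenever $y_R=1$. Thus (6) gives the bound on $\rho^\star$.

Now let $\pi\in\Pi_1$. At time $t\le T-2$ the adversary knows $(x_t,u_t)$. For each $i$, it applies (R3) to the continuous map
$$s\mapsto\pi_{t+1}\big(Ax_t+Bu_t+Ew(e_i,s,0)\big)$$
and obtains a signal $s^i$. It then plays the uniform distribution on the points $w(e_i,s^i,0)$, which Lemma 3(b) allows. At time $T-1$ it plays $\nu$.

Only finitely many pairs $(x_t,u_t)$ occur. Playing $\nu$ at all other pairs therefore makes this a Borel strategy.

Every outcome is a vertex of $\Xi$, so $g_r\le0$ in every round and $F_T\le-1$ with probability one. By Lemma 4, $x_T\notin S^\eta$ for some $\eta>0$ that does not depend on $\pi$. Hence $\rho_1=1$. $\square$

**Remark 3.** Because the state records the history, Theorem 2 also covers deterministic dynamic controllers whose inputs depend continuously on past disturbances.

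### 5.4 Case of Piecewise Continuous Feedback

We now spend two steps on each round, so that the test is fixed before the outcome is drawn. The spare input is used to report the running total. This keeps the state dimension independent of $T$.

**Theorem 3.** *For all $m,K\ge1$, $T\ge3$, $p\ge1$ and $\theta>0$, there is a polytopic problem with $m$ inputs, at most $40Km$ states and $m+1$ nominal atoms such that*
$$\rho^\star\le\Big(\frac1{m+1}+2\theta\Big)^{\lfloor (T-1)/2\rfloor},\qquad\rho_K=1 .$$

**Proof.** *The system.* Use $R=\lfloor(T-1)/2\rfloor$ rounds from Proposition 2. Round $r$ takes its signal from $w_{2r-2}$, its input from $u_{2r-1}$, its test from $w_{2r-1}$, and its outcome from $w_{2r}$.

For $1\le r<R$, let the *report* $\hat y_r$ be $b_{R+1}$ times the first coordinate of $u_{2r+2}$. Set $\hat y_0=0$ and $\hat y_R=1$. For $1\le r\le R$, impose at time $\min\{2r+3,2R+1\}$ the constraint
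$$\hat y_{r-1}+b_rg_r-\hat y_r\ge0.\tag{8}$$
Let $F_t$ be the minimum of the left sides imposed at time $t$, or $0$ if there are none.

Each constraint involves only the five preceding time steps. We apply Lemma 4 with $H=5$ and $l=Km+m+4$. The number of states is $5Km+10m+23\le40Km$.

*The measurable policy.* Follow the doubling rule and report $\hat y_r=y_r$, which is possible because $|y_r|\le b_{R+1}$. One of the first $r$ rounds has been won exactly when $\hat y_{r-1}=1$ or $g_r\ge1$. Both conditions can be read from the state at times $2r+1$ and $2r+2$, so this is a Borel policy. If $y_R=1$, then (5) gives all the constraints (8). The bound on $\rho^\star$ follows from (6).

*The adversary.* Let $\pi\in\Pi_K$. At time $t=2r-2$, for each $i$, the adversary applies (R3) for round $r$ to the $K$ maps
$$s\mapsto\pi_{t+1}^k\big(Ax_t+Bu_t+Ew(e_i,s,z^\circ)\big),\qquad k=1,\dots,K.$$
It obtains a signal $s^i$ and plays uniformly on the points $w(e_i,s^i,z^\circ)$.

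At time $2r-1$, the input is the value of one of these $K$ maps at the realized signal. The adversary takes the test $z$ supplied by (R3) and plays uniformly on the points $w(e_i,s^\circ,z)$. From time $2R$ on, it plays $\nu$. As in Theorem 2, this defines an admissible Borel strategy.

Now (7) holds with probability one. The left sides of (8) therefore sum to at most $-1/2$, whatever is reported, so one of them is at most $-1/(2R)$. Lemma 4 gives $\rho_K=1$. $\square$

**Corollary 1.** *The price of continuity satisfies the following.*

1. *For $m\ge1$ and $T\ge2$, $\ \sup_nP(n,m,1,T)=(m+1)^{T-1}$.*
2. *For $n\ge40K$ and $T\ge3$, with absolute implied constants,*
$$\log P(n,m,K,T)=\Theta\big(T\log(1+\min\{m,n/K\})\big).$$
3. *For $K\ge n+1$, $\ P(n,m,K,T)\le1$.*

**Proof.** All upper bounds follow from Theorem 1, which also shows that $\rho^\star>0$ in our examples. For item 1, let $\theta\downarrow0$ in Theorem 2.

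For item 2, apply Theorem 3 with $d=\min\{m,\lfloor n/(40K)\rfloor\}\ge1$ inputs and let $\theta\downarrow0$. This gives $P\ge(d+1)^{\lfloor(T-1)/2\rfloor}$, and $\min\{m,n/K\}\le80d$. $\square$

## 6 Case Study

We describe Theorem 2 for a single input $u\in[-1,1]$. Call the outcome $e_0$ heads and $e_1$ tails. At these outcomes, (4) becomes
$$g=\pm u-(u-2s_1)_+-(-u-2s_0)_+,$$
with the plus sign for heads. The controller bets on a coin, and the signal specifies the interval $[-2s_0,2s_1]$ of bets that carry no penalty. Safety requires $\sum_r2^{r-1}g_r\ge1$.

The interval always contains $0$ and at least one of $\pm1$. A policy with these three input values can therefore bet until it wins and then stop.

As the signal varies, the interval slides from $[-2,0]$ to $[0,2]$. A continuous law either leaves the interval at an endpoint, where the penalty cancels any winnings, or takes the value $0$ at some signal. In both cases the adversary has a signal at which the law gains nothing.

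Take $\theta=0.01$. At $T=5$, the optimal safety probability is at least $1-0.52^4>0.92$, which exceeds the threshold $0.9$ used in [1]. At $T=21$, it is at least $1-2.1\times10^{-6}$. At both horizons, every continuous policy has worst-case safety probability $0$.

## 7 Conclusion

For linear systems with convex constraints, and up to an arbitrarily small enlargement of the safe set, the worst-case price of continuous feedback is exactly $(m+1)^{T-1}$. Polynomial feedback already meets this bound, so no richer class of continuous laws has a better worst-case guarantee. Avoiding an exponential loss by switching requires, in the worst case, a number of laws proportional to the state dimension.

Two gaps remain. Our exact lower bound uses a state dimension that grows with $T$. For $K\ge2$ and unrestricted dimension, the exponents in our upper and lower bounds differ by a factor of about two.

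## Appendix A. Proof of Proposition 2

The bets are rapidly growing points on the moment curve. Classifying such points by a dominant coordinate is an idea from stair-convexity [17] and tropical convexity [18]. We prove the estimates that we need.

**Construction.** Put
$$N=Km+1,\qquad\Lambda=4m/\delta,\qquad L=\Lambda^2,\qquad c=4NL^{Nm}/\delta.$$
For $u\in U$, let $\bar u=(1,L^{Nm}u_1,\dots,L^{Nm}u_m)$, with coordinates indexed by $0,\dots,m$. For $0\le j\le N$, let $a_j=(L^{jk})_{k=0}^m$. Each $a_j$ equals $\bar u$ for some $u\in U$. Let $\Sigma$ be the standard simplex on $\{1,\dots,N\}$.

To the maps $\tau:\{1,\dots,N\}\to\{0,\dots,m\}$ assign distinct points $z_\tau$ of the unit circle, and let $Z$ be their convex hull. Put $\psi_\tau(z)=1-C(1-\langle z,z_\tau\rangle)$. Then $\psi_\tau\le1$ on $Z$ and $\psi_\tau(z_\tau)=1$. We choose $C$ so large that the sets $\{z\in Z:\psi_\tau(z)>0\}$ are pairwise disjoint.

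For a probability vector $\lambda=(\lambda_0,\dots,\lambda_N)$, define
$$\ell(\lambda,z,\xi)=\max_{\tau,\ 1\le j\le N}\big(\lambda_j+\psi_\tau(z)+2\xi_{\tau(j)}-3\big)_+ .$$
Let $g(s,u,z,\xi)$ be the maximum of
$$\sum_{j\ge1}\lambda_j-4\Big\|\bar u-\sum_{j\ge0}\lambda_ja_j\Big\|_\infty-c\,\ell(\lambda,z,\xi)\tag{9}$$
over probability vectors with $\lambda_j\le Ns_j$ for $1\le j\le N$. The vector $e_0$ is always feasible. The hypograph of $g$ is a projection of a polyhedron, so $g$ is concave and piecewise affine.

**(R1).** Take $\bar u=a_0$ and $\lambda=e_0$. Then (9) equals $0$.

**(R2).** Let $j$ be the first index with $s_j\ge1/N$, and take $\bar u=a_j$ and $\lambda=e_j$. Then (9) equals $1-c\ell$, with $0\le\ell\le1$. Moreover, $\ell>0$ requires $\psi_\tau(z)>0$ and $\xi_{\tau(j)}>1/2$ for some $\tau$. At most one $\tau$ has $\psi_\tau(z)>0$. Put $\iota(s,z)=\tau(j)$ for that $\tau$, and $\iota(s,z)=0$ if there is none.

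**(R3).** *Step 1: few bets are ambiguous.* For an input $u$, put $\beta_{jk}=\bar u_k/L^{jk}$. Let $\beta_j'\le\beta_j''$ be the two smallest of $\beta_{j0},\dots,\beta_{jm}$, and define the continuous function
$$\alpha_j(u)=(\Lambda\beta_j'-\beta_j'')_+ .$$
We claim that $\alpha_j(u)>0$ for at most $m$ indices $j$. If $\bar u$ has a nonpositive coordinate, every $\alpha_j$ vanishes. Otherwise let
$$I_j=\{k:\beta_{jk}<\Lambda\beta_j'\},$$
so that $\alpha_j>0$ exactly when $|I_j|\ge2$. For $0\le j<j'\le N$, $k\in I_j$ and $k'\in I_{j'}$, we have
$$L^{(j'-j)(k-k')}=\frac{\beta_{jk}\,\beta_{j'k'}}{\beta_{jk'}\,\beta_{j'k}}<\Lambda^2=L .$$
It follows that
$$\max I_j\le\min I_{j'}\qquad(j<j').\tag{10}$$
At most $m$ sets in such a sequence of subsets of $\{0,\dots,m\}$ can have two or more elements. This proves the claim.

*Step 2: the signal and the test.* Given continuous laws $u^1,\dots,u^K$, put
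$$\varphi_j(s)=s_j\sum_{k=1}^K\alpha_j(u^k(s)),\qquad1\le j\le N.$$
At most $Km=N-1$ coordinates are positive, so Lemma 1 gives $s$ with $\varphi(s)=0$.

Let $u$ be any of the $K$ inputs at this signal. Then $\alpha_j(u)=0$ whenever $s_j>0$. For $1\le j\le N$, let $\tau(j)$ minimize $k\mapsto\beta_{jk}$. We use the test $z_\tau$.

*Step 3: no outcome gains more than $\delta$.* Suppose that (9) exceeds $\delta$ for some feasible $\lambda$ and some outcome $e_i$. Put $v=\sum_{j\ge0}\lambda_ja_j$. Then $\sum_{j\ge1}\lambda_j>\delta$ and $\|\bar u-v\|_\infty<1/4$. Since $v_k\ge1$, we obtain, for every $k$,
$$\bar u_k\ge\frac34,\qquad\frac45\le\frac{v_k}{\bar u_k}=\sum_{j\ge0}\frac{\lambda_j}{\beta_{jk}}\le\frac43 .\tag{11}$$
Each $j\ge1$ with $\lambda_j>0$ has $s_j>0$, and hence $I_j=\{\tau(j)\}$. For these $j$,
$$\frac1{\beta_{jk}}\le\frac1{\Lambda\beta_{j\tau(j)}}\qquad(k\ne\tau(j)).\tag{12}$$
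Define
$$Y_k=\sum_{j\ge1:\ \tau(j)=k}\frac{\lambda_j}{\beta_{jk}},$$
so that $Y_k\le4/3$ by (11). Since $\beta_{j0}=1$, (12) gives
$$\delta<\sum_{j\ge1}\lambda_j\le Y_0+\frac{4m}{3\Lambda}=Y_0+\frac\delta3 .$$
Thus $Y_0\ge\delta/3$. In particular, some $j\ge1$ has $I_j=\{0\}$. By (10), $I_0=\{0\}$, so $1/\beta_{0k}\le1/\Lambda$ for $k\ge1$.

For $k\ge1$, we combine this with (11), (12) and $\lambda_0+Y_0\le1$ to get
$$\frac45\le Y_k+\frac1\Lambda\Big(\lambda_0+\sum_{k'\ne k}Y_{k'}\Big)\le Y_k+\frac{4m}{3\Lambda}\le Y_k+\frac13 .$$
Hence $Y_k\ge\delta/3$ for every $k$, including $k=i$.

By (11), $1/\beta_{ji}\le\frac43L^{Nm}$. Therefore some $j\ge1$ with $\tau(j)=i$ satisfies
$$\lambda_j\ge\frac{\delta}{4NL^{Nm}}=\frac1c .$$
It follows that $\ell(\lambda,z_\tau,e_i)\ge1/c$, so (9) is at most $0$. This contradiction proves (R3). $\square$

## Appendix B. Proof of Lemma 4

Take $x_t=(\chi_t,\omega_t)$ with $\chi_t=(1,t,t^2)$. The vector $\chi_{t+1}$ is a fixed linear function of $\chi_t$, and $\omega_{t+1}$ is a fixed linear function of $(\omega_t,u_t,w_t)$. So the dynamics have the form (1).

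Put $F_0=0$, and let $S$ be the convex hull of the polytopes
$$\{\chi_t\}\times\{\omega\in(U\times W)^H:F_t(\omega)\ge0\},\qquad0\le t\le T.$$
The points $\chi_t$ lie on a parabola, so each is an extreme point of their convex hull. Consequently, for $\omega\in(U\times W)^H$, we have $(\chi_t,\omega)\in S$ if and only if $F_t(\omega)\ge0$.

The set of pairs $(\chi_t,\omega)$ with $F_t(\omega)\le-a$ is compact and disjoint from $S$. It therefore misses $S^\eta$ for some $\eta>0$. $\square$
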